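# Transfer of Metric and Hölder Subregularity from a Slice in Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $\Phi(x,y)=F(x)+f(x,y)$ in Banach spaces, where $F$ has a closed graph and $f$ is strictly differentiable at the reference point. We ask when subregularity of order $q\ge1$ passes from the slice $\Phi(\bar x,\cdot)$ to $\Phi$, and give a sufficient condition involving only $F$ and the derivative of $f$ at that point. For $q=1$ it is strictly weaker than the conditions of Maréchal and of Gfrerer. It is also necessary for the transfer to hold for every $f$ with that derivative: always if $q>1$, and under a regularity assumption on the linearized slice if $q=1$. This assumption holds, for instance, in finite dimensions when $F(\bar x)$ is a convex polyhedron. For perturbations of $f$ that keep its derivative and, asymptotically, the residual of the slice, we characterize the transfer without this assumption and compute the worst modulus. A Cournot duopoly illustrates the results.

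**Keywords** Metric subregularity · Hölder subregularity · Coderivative · Generalized equation

**Mathematics Subject Classification** 49J53 · 90C31 · 49K40

## 1 Introduction

Error bounds for a generalized equation $\bar z\in F(x)+f(x,y)$ are often easy to obtain when $x$ is frozen. In a KKT system, for example, the remaining problem in the multipliers is polyhedral. Maréchal [1, Theorem 3.1] proved in finite dimensions that metric subregularity of this *slice*, with constant $\tau_1$, passes to the whole mapping if a constant $\tau_2$ is positive. The constant $\tau_2$ is computed from the derivative of $f$ and from coderivatives of $F$ at points $x\neq\bar x$. The resulting modulus is at least $\min\{\tau_1,\tau_2\}$. He proposed the Hölder and infinite-dimensional cases as further problems.

The closest other result is Gfrerer's first-order condition [2], which in finite dimensions characterizes the persistence of subregularity under $C^1$ perturbations with zero value and derivative. Radius theorems based on it appear in [3,4], and a refinement for constraint systems in [5]. Gfrerer's condition takes no advantage of a subregular slice. The slope criteria of [6,7] are very general, but they test the whole mapping, and their necessary and sufficient forms are nonlocal. The theory of noncritical multipliers [8–10] does use the slice, but its error bound forces all nearby solutions to lie in it. A transfer of error bounds in a different setting, partial smoothness, is studied in [11].

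In this article we look for the weakest hypothesis that can replace $\tau_2>0$. We introduce a condition $(C_q)$ on the same data and prove the following in arbitrary Banach spaces.

- Under $(C_q)$, subregularity of order $q\geq1$ passes from the slice to the whole mapping. Among conditions on $F$ and the derivative of $f$, it is the weakest with this property if $q>1$, and also if $q=1$ and the linearized slice satisfies an assumption (H) (Theorem 3.2).
- If the slice is known as well, a constant $\rho$ decides whether the transfer holds for all perturbations that keep the derivative and, asymptotically, the residual of the slice. It also gives the worst modulus among them. This needs no assumption (H) and includes the estimate of [1] (Theorem 3.1).

The orders $q=1$ and $q>1$ behave differently. For $q=1$ our condition is strictly weaker than those of [1] and [2]. For $q>1$ it reduces to $\tau_2>0$ whenever the derivative in $y$ is not injective.

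Several ideas are borrowed. The lower estimate of the modulus uses Ekeland's principle as in [6,7]. Destroying subregularity by a sum of small perturbations goes back to [2]. The sequences defining $\rho$ are an analogue of Kuo's horn neighbourhoods, in the relative form of Bekka and Koike [12]. The main additional task is to construct subregular slices through a prescribed degenerate sequence.

Section 2 defines $(C_q)$ and prepares two lemmas. Section 3 contains the main theorems, and Sect. 4 applies them to a duopoly with shared constraints.

## 2 Coderivatives Along a Slice and Subregularity

Let $X,Y,Z$ be real Banach spaces. We write $w=(x,y)\in W:=X\times Y$ and $\|w\|^2=\|x\|^2+\|y\|^2$. The notation $a_k=o(b_k)$ means $\|a_k\|\le\varepsilon_kb_k$ with $\varepsilon_k\to0$, and similarly for functions near the origin. We denote by $\operatorname{lip}g(w)$ the Lipschitz modulus of $g$ at $w$, and call $g$ *flat* if $g(0)=0$ and $\operatorname{lip}g(0)=0$.

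**Definition 2.1** Let $T$ be a set-valued mapping between Banach spaces.

1. Suppose $0\in T(0)$ and $q\ge1$. We call $T$ *$\tau$-subregular of order $q$* if $\tau\operatorname{dist}(w,T^{-1}(0))^q\le\operatorname{dist}(0,T(w))$ for all $w$ near $0$. The supremum of such $\tau\geq0$ is $\operatorname{sr}_qT$, and $T$ is *subregular of order $q$* if $\operatorname{sr}_qT>0$.
2. For $(a,b)\in Gr(T)$, $\operatorname{rg}T(a|b)$ is the supremum of the $\tau\ge0$ such that $\tau\operatorname{dist}(w,T^{-1}(v))\le\operatorname{dist}(v,T(w))$ for all $(w,v)$ near $(a,b)$. For $\tau=0$ this is regarded as true.

Order $1$ is metric subregularity, and $\operatorname{rg}T(a|b)>0$ is metric regularity around $(a,b)$. Since $\operatorname{dist}(w,T^{-1}(0))\le\|w\|$, subregularity need only be checked on points of the graph near the origin. If the graph is locally closed, Milyutin's theorem [13,14] states that
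$$\operatorname{rg}(T+g)(a|b+g(a))\ge\operatorname{rg}T(a|b)-\operatorname{lip}g(a).\tag{1}$$

Throughout, $F:X\rightrightarrows Z$ has a closed graph and $f:W\to Z$ is strictly differentiable at the reference point. After translations, this point is the origin, $\bar z=0$, $f(0)=0$ and $0\in F(0)$. Thus $f(x,y)-Ax-By$ is flat, where $Df(0)=(A,B)$. We put
$$\Phi(x,y):=F(x)+f(x,y),\qquad\Phi_L(x,y):=F(x)+Ax+By,\qquad\Psi(y):=F(0)+By.$$
The *slice* is $\Phi(0,\cdot)$. For $(x,c)\in Gr(F)$, let
$$\nu(x,c):=\operatorname{rg}\Phi_L\big((x,0)\,|\,c+Ax\big).$$
The graph of $\Phi_L$ is invariant under the translations by $(0,y,By)$. Hence (1) gives, for $(x_k,c_k)\to0$ in $Gr(F)$ and $y_k\to0$,
$$\liminf\operatorname{rg}\Phi(w_k|c_k+f(w_k))=\liminf\nu(x_k,c_k).\tag{2}$$
In Euclidean spaces, the Mordukhovich criterion [13,14] and the sum rule [1, Lemma 2.2] express $\nu$ through the limiting coderivative:
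$$\nu(x,c)=\inf\{\|(x^*+A^*z^*,B^*z^*)\|:x^*\in D^*F(x|c)(z^*),\ \|z^*\|=1\}.\tag{3}$$
By compactness of the unit sphere, the constant of [1] is therefore
$$\tau_2=\liminf_{(x,c)\to0,\ c\in F(x),\ x\ne0}\nu(x,c).$$
We take this as the definition of $\tau_2$ in Banach spaces. Our condition tests $\nu$ along fewer sequences.

**Definition 2.2** Let $q\ge1$. Consider $(x_k,c_k)\to0$ in $Gr(F)$ with $x_k\ne0$, and put $t_k:=\|x_k\|+\operatorname{dist}(c_k,F(0))$. The sequence is *$q$-admissible* if there are $y_k\to0$, $v_k\in Y$ and $e_k\in F(0)$ such that
$$c_k+Ax_k+By_k=o(\|(x_k,y_k)\|),\tag{4}$$
$$v_k=O(t_k^{1/q}),\qquad c_k+Ax_k+Bv_k-e_k=o(t_k+\|v_k\|).\tag{5}$$
Condition $(C_q)$ is: $\liminf\nu(x_k,c_k)>0$ along every $q$-admissible sequence.

In Euclidean spaces, we let $D_q^*F(0|0)(z^*)$ be the set of limits of $x_k^*\in D^*F(x_k|c_k)(z_k^*)$, with $z_k^*\to z^*$, along $q$-admissible sequences.

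Condition $(C_q)$ depends only on $F,A,B$, and it follows from $\tau_2>0$. Gfrerer's condition requires $\liminf\operatorname{rg}\Phi(w_k|z_k)>0$ whenever $0\ne w_k\to0$, $z_k\in\Phi(w_k)$ and $z_k=o(\|w_k\|)$. By (2) and (4), it also implies $(C_q)$. The two coincide when $Y=\{0\}$.

For $q=1$, (5) implies $\operatorname{dist}(c_k+Ax_k,F(0)+B(Y))=o(t_k)$. The next example shows what this restriction gains.

*Example 2.1* Let $X=Z=\mathbb R^2$, $Y=\mathbb R$, $A=0$, $B=0$ and $F(x)=[\|x\|,+\infty[\,\times\{x_2\}$. The generalized equation is
$$\|x\|+f_1(x,y)\le0,\qquad x_2+f_2(x,y)=0.$$
For $x\ne0$, formula (3) gives $\nu=1$ if $c_1>\|x\|$, and $\nu^2=1-|x_2|/\|x\|$ if $c_1=\|x\|$. Along $x_k=(0,k^{-2})$, $c_k=(k^{-2},k^{-2})$ we have $\nu=0$, and (4) holds with $y_k=1/k$. So the conditions of [1] and [2] both fail, even if they are tested only on the sequences they have in common.

On the other hand, $\operatorname{dist}(c,F(0))=|x_2|$. Hence $|x_2|/\|x\|\to0$ along every $1$-admissible sequence, and $(C_1)$ holds. By Theorem 3.2 below, $\Phi$ is metrically subregular for every flat $f$ with $f_1(0,y)\le0=f_2(0,y)$. For $f=(-y^4,0)$, the solutions are not confined to the slice.

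Order $2$ does not transfer. For $f=(e^{-1/y^2}-y^2,-y^2)$, the slice has residual $y^2$ and is subregular of order $2$. The origin is an isolated solution, and the residual of $\Phi$ at $((0,y^2),y)$ is $e^{-1/y^2}$. So $\Phi$ is subregular of no order.

Our first lemma is a form of Ioffe's regularity criterion [13]. Given $\sigma>0$, we call $(a,b)\in Gr(T)$ *$\sigma$-blocked* if there are a unit vector $u$ and $s_0>0$ such that
$$b+su\in T(w),\quad0\le s\le s_0\quad\Longrightarrow\quad s\le\sigma\|w-a\|.\tag{6}$$

**Lemma 2.1** *Let the graph of $T$ be closed near its point $(\hat w,\hat z)$, and let $\sigma>0$.*

*(a) If $(w,z)\in Gr(T)$ and $v$ are close enough to $(\hat w,\hat z)$ and $\hat z$, there is $(a,b)\in Gr(T)$ with $\|b-v\|+\sigma\|a-w\|\le\|z-v\|$ such that $b=v$ or $(a,b)$ is $\sigma$-blocked.*

*(b) If $(a,b)$ is $\sigma$-blocked, then $\operatorname{rg}T(a|b)\le\sigma$.*

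*(c) If $\operatorname{rg}T(\hat w|\hat z)<\sigma$, every neighbourhood of $(\hat w,\hat z)$ contains a $\sigma$-blocked point.*

*Proof* (a) Intersect the graph with a small closed ball around $(\hat w,\hat z)$, and use the complete metric $d=\max\{\sigma\|a-a'\|,\|b-b'\|\}$. Ekeland's principle gives $(a,b)$ with $\|b-v\|+d((a,b),(w,z))\le\|z-v\|$ and
$$\|b'-v\|+d((a',b'),(a,b))>\|b-v\|$$
at every other point $(a',b')$ of this set. For data close enough, $(a,b)$ is interior to the ball. If $b\ne v$, put $u=(v-b)/\|v-b\|$. A point $(a',b+su)$ of the graph with $s$ small and $s>\sigma\|a'-a\|$ would turn the strict inequality into an equality. Hence (6) holds.

(b) By (6), $\operatorname{dist}(a,T^{-1}(b+su))\ge s/\sigma$ for small $s$, while $\operatorname{dist}(b+su,T(a))\le s$.

(c) Otherwise (a) gives $\sigma\operatorname{dist}(w,T^{-1}(v))\le\|z-v\|$ for all $(w,z)\in Gr(T)$ and $v$ near $(\hat w,\hat z)$ and $\hat z$. In particular, $\sigma\operatorname{dist}(w,T^{-1}(v))\le\sigma\|w-\hat w\|+\|\hat z-v\|$. After shrinking the neighbourhoods of $w$ and $v$, this covers the points $z\in T(w)$ far from $\hat z$. Thus $\operatorname{rg}T(\hat w|\hat z)\ge\sigma$, a contradiction. □

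Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1/2]$ and to $0$ on $[3/4,+\infty[$. Put $\chi_{a,r}:=\chi(\|\cdot-a\|/r)$, which has Lipschitz constant $O(1/r)$. We will use the following gluing rule.

(G) Suppose $0<\|a_{k+1}\|\le\|a_k\|/2$, each $g_k$ vanishes outside $B(a_k,\|a_k\|/4)$, and the Lipschitz constants of the $g_k$ tend to $0$. Then $\sum_kg_k$ is flat.

Indeed, the balls are disjoint, so a difference of two values involves at most two terms. We say that the spaces are *smooth* if the norms of $X$ and $Y$ are Fréchet differentiable away from $0$, as in Hilbert spaces. In that case all the perturbations constructed below are $C^1$.

The second lemma produces a Hölder error bound by turning good approximate solutions into exact ones, one dyadic scale after another, in the manner of a Whitney decomposition.

**Lemma 2.2** *Let $T:Y\rightrightarrows Z$ satisfy $0\in T(0)$, and let $q>1$, $\varepsilon>0$. There is a flat function $\gamma$ such that $T+\gamma$ is subregular of order $q$ and*
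$$\|\gamma(y)\|\le\varepsilon\operatorname{dist}(y,T^{-1}(0))^q\qquad\forall y\in Y.$$

*Proof* Put $\ell_j=2^{-j}$, $\delta=2^{-q-1}\varepsilon$, $E_0=T^{-1}(0)$ and $\gamma_0=0$. For $j\ge1$, let $N_j$ be a maximal subset, with mutual distances at least $\ell_j$, of
$$U_j:=\{y:\operatorname{dist}(y,E_{j-1})\ge\ell_j,\ \operatorname{dist}(0,T(y)+\gamma_{j-1}(y))<\delta\ell_j^q\}.$$
For $n\in N_j$ choose $z_n\in T(n)+\gamma_{j-1}(n)$ with $\|z_n\|<\delta\ell_j^q$. Define
$$\gamma_j:=\gamma_{j-1}-\sum_{n\in N_j}\chi_{n,\ell_j/2}\,z_n,\qquad E_j:=E_{j-1}\cup N_j.$$

The supports in this sum are at least $\ell_j/4$ apart. So the increment $\gamma_j-\gamma_{j-1}$ is bounded by $\delta\ell_j^q$ and has Lipschitz constant $O(\ell_j^{q-1})$. It vanishes at $y$ unless $\operatorname{dist}(y,N_j)<\ell_j/2$, which forces $\operatorname{dist}(y,E_{j-1})>\ell_j/2$.

Since $q>1$, the Lipschitz constants are summable. Each increment vanishes near $0$, so $\gamma:=\lim\gamma_j$ is flat. Summing $\delta\ell_j^q$ over the indices with $\ell_j<2\operatorname{dist}(y,E_0)$ gives the bound on $\gamma$. Later increments vanish on $E_j$, so every $E_j$ lies in $S:=(T+\gamma)^{-1}(0)$.

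Let $0<d:=\operatorname{dist}(y,S)\le1$, and choose $j\geq1$ with $\ell_j\le d\le2\ell_j$. The increments of index at least $j$ vanish at $y$, so $\gamma(y)=\gamma_{j-1}(y)$. Since $\operatorname{dist}(y,E_j)\ge\ell_j$, maximality of $N_j$ gives $y\notin U_j$. Therefore
$$\operatorname{dist}(0,T(y)+\gamma(y))\ge\delta\ell_j^q\ge\delta(d/2)^q.\qquad\square$$

## 3 Necessary and Sufficient Conditions for the Transfer of Subregularity

We first treat the case where the slice is known. Put
$$R(y):=\operatorname{dist}(0,\Phi(0,y)),\qquad h(w):=\|x\|+R(y).$$
Both functions vanish at the origin and are Lipschitz near it.

A *horn sequence* is a sequence $(w_k,z_k)\in Gr(\Phi)$ with $w_k\to0$, $h(w_k)>0$ and $z_k=o(h(w_k))$. It has $x_k\ne0$ for large $k$, because $\|z\|\ge h(w)$ on the graph of the slice. With $c_k:=z_k-f(w_k)$, we define
$$\rho:=\inf\{\liminf\nu(x_k,c_k):(w_k,z_k)\text{ is a horn sequence}\}\ \ge\ \tau_2.$$
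If $\rho$ is finite, a diagonal argument gives a horn sequence along which $\nu(x_k,c_k)\to\rho$.

Let $\mathcal G$ be the set of flat functions $g:W\to Z$ with $g(0,y)=o(R(y))$. It contains every flat function vanishing on $\{0\}\times Y$. We say that $F$ is *calm* if $\operatorname{dist}(c,F(0))=O(\|x\|)$ for $(x,c)\in Gr(F)$ near the origin.

**Lemma 3.1** *(a) Let $(x_k,c_k)\to0$ in $Gr(F)$ with $x_k\ne0$, let $y_k\to0$, and put $z_k=c_k+f(w_k)$. Then $(w_k,z_k)$ is a horn sequence if and only if $z_k=o(t_k)$. In that case $R(y_k)=O(t_k)$, and $z_k=o(\|x_k\|)$ if $F$ is calm.*

*(b) If $g\in\mathcal G$, then $g(w)=o(h(w))$. Replacing $f$ by $f+g$ changes neither $\rho$, nor $\mathcal G$, nor the moduli $\operatorname{sr}_q$ of the slice.*

*Proof* (a) Since $R(y)=\operatorname{dist}(-f(0,y),F(0))$, we have
$$|R(y_k)-\operatorname{dist}(c_k,F(0))|\le\|z_k\|+O(\|x_k\|).$$
Hence $h(w_k)=O(t_k+\|z_k\|)$ and $t_k=O(h(w_k)+\|z_k\|)$. Calmness gives $t_k=O(\|x_k\|)$. The assertions follow.

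(b) We have $\|g(w)\|\le\|g(0,y)\|+o(\|x\|)$. The perturbation multiplies $R$ and $h$ by $1+o(1)$, so it keeps the solutions of the slice near $0$. The map $(w,z)\mapsto(w,z+g(w))$ matches the horn sequences of the two mappings and keeps $(x_k,c_k)$. □

**Theorem 3.1** *(a) Suppose that the slice is $\tau_1$-subregular of order $q\ge1$, with $\tau_1>0$. Put $h_1(w):=(\|x\|^2+R(y)^2/\tau_1^2)^{1/2}$ and*
$$\theta:=\liminf_{(w,z)\to0,\ z\in\Phi(w),\ h_1(w)>0}\max\Big\{\operatorname{rg}\Phi(w|z),\frac{\|z\|}{h_1(w)}\Big\}.$$
*Then $\operatorname{sr}_q\Phi\ge\theta\ge\min\{\tau_1,\tau_2\}$, and $\theta>0$ if and only if $\rho>0$.*

*(b) If $\rho>0$, then*
$$\min_{g\in\mathcal G}\operatorname{sr}_1(\Phi+g)=\min\{\operatorname{sr}_1\Phi,\rho\},$$
*and $\operatorname{sr}_q(\Phi+g)=\operatorname{sr}_q\Phi$ for all $g\in\mathcal G$ and $q>1$.*

*(c) If $\rho=0$, there is $g\in\mathcal G$ such that $\Phi+g$ is subregular of no order.*

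*The minimizer in (b) and the function in (c) can be chosen $C^1$ if the spaces are smooth, and zero on $\{0\}\times Y$ if $F$ is calm.*

In particular, when the slice is subregular of order $q$, all the mappings $\Phi+g$, $g\in\mathcal G$, are subregular of order $q$ if and only if $\rho>0$.

*Proof* (a) On the graph of the slice we have $\|z\|\ge\tau_1h_1(w)$. Together with (2), this gives $\theta\ge\min\{\tau_1,\tau_2\}$. The functions $h$ and $h_1$ are comparable. So $\theta=0$ exactly when $\operatorname{rg}\Phi$ tends to $0$ along some horn sequence, that is, when $\rho=0$.

Let $0<\sigma<\theta$ and $S:=\Phi^{-1}(0)$. Given $(w,z)\in Gr(\Phi)$ near the origin, apply Lemma 2.1(a) with $v=0$. If $b=0$, then $\operatorname{dist}(w,S)\le\|z\|/\sigma$. Otherwise $\operatorname{rg}\Phi(a|b)\le\sigma$, and the definition of $\theta$ gives $\sigma h_1(a)\le\|b\|$. Writing $a=(x',y')$ and using the slice, we get
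$$\operatorname{dist}(w,S)\le\frac{\|z\|-\|b\|}{\sigma}+\Big(\|x'\|^2+(R(y')/\tau_1)^{2/q}\Big)^{1/2}.$$
For $q=1$ the right-hand side is at most $\|z\|/\sigma$. For $q>1$ it is at most $\|z\|/\sigma+(\|z\|/\sigma)^{1/q}$, and the first term is negligible. In both cases $\operatorname{sr}_q\Phi\ge\sigma$.

*Lower bounds in (b).* Let $T=\Phi+g$ with $g\in\mathcal G$, and let $0<\sigma<\rho$. We claim that there is $\varepsilon>0$ such that
$$z\in T(w),\ \|w\|\le\varepsilon,\ \|z\|\le\varepsilon h(w)\quad\Longrightarrow\quad\sigma\operatorname{dist}(w,T^{-1}(0))\le\|z\|.\tag{7}$$
If not, the conclusion fails along a sequence with $w_k\to0$ and $z_k=o(h(w_k))$. Lemma 2.1(a) then gives $\sigma$-blocked points $(a_k,b_k)$ with $0<\|b_k\|\le\|z_k\|$ and $a_k-w_k=o(h(w_k))$. Since $h$ is Lipschitz, they form a horn sequence of $T$. This contradicts $\sigma<\rho$, by (2) and Lemmas 2.1(b) and 3.1(b).

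Now let $0<\tau<\operatorname{sr}_q\Phi$, and let $(w_k,z_k)\to0$ in $Gr(T)$ with $z_k\neq0$. The terms with $\|z_k\|\le\varepsilon h(w_k)$ are covered by (7). For the other terms, $g(w_k)=o(\|z_k\|)$. As $z_k-g(w_k)\in\Phi(w_k)$, there are $w_k'\in\Phi^{-1}(0)$ with
$$\|w_k-w_k'\|\le(1+o(1))r_k,\qquad r_k:=(\|z_k\|/\tau)^{1/q}.$$
Then $h(w_k')=O(r_k)$, $g(w_k')\in T(w_k')$ and $g(w_k')=o(h(w_k'))$. Applying (7) at $w_k'$ gives $\operatorname{dist}(w_k',T^{-1}(0))=o(r_k)$. Hence $\operatorname{dist}(w_k,T^{-1}(0))\le(1+o(1))r_k$.

It follows that $\operatorname{sr}_1T\ge\min\{\operatorname{sr}_1\Phi,\rho\}$, and that $\operatorname{sr}_qT\ge\operatorname{sr}_q\Phi$ for $q>1$. Exchanging $\Phi$ and $T$ gives equality for $q>1$.

*Attainment in (b), and (c).* The choice $g=0$ gives the value $\operatorname{sr}_1\Phi$, so we may assume $\rho<+\infty$. By (2) and Lemma 2.1(c), there is a horn sequence $(a_k,b_k)$ of $\sigma_k$-blocked points with $0<\sigma_k\to\rho$. Let $u_k,s_k$ be the vector and the number in (6). Passing to a subsequence, we assume $\|a_{k+1}\|\le\|a_k\|/2$.

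Let $\Lambda\ge1$ be a Lipschitz constant of $h$ near $0$, and put $r_k=h(a_k)/(4\Lambda)$. If $F$ is calm, take instead $r_k=\|x_k\|/(4\Lambda)$, where $x_k$ is the first component of $a_k$. In both cases
$$r_k\le\|a_k\|/4,\qquad b_k=o(r_k),\qquad h\ge3r_k\ \text{ on }B(a_k,r_k).$$
In the calm case these balls do not meet $\{0\}\times Y$.

Choose $\ell_k\in\,]0,1]$ with $\ell_k\le r_k/(2k)$ and $2\sigma_k\ell_k\le s_k$. Define
$$\psi_k(w):=\begin{cases}\sigma_k\ell_k&\text{if }\rho>0,\\ \sigma_k(\ell_k^{2k}+\|w-a_k\|^2)^{1/2}&\text{if }\rho=0,\end{cases}\qquad g:=-\sum_k\chi_{a_k,r_k}\,(b_k+\psi_ku_k).$$
On $B(a_k,r_k)$, the function $b_k+\psi_ku_k$ is uniformly $o(r_k)$, and its Lipschitz constant tends to $0$. So $g$ is flat by (G), and $g=o(h)$. Thus $g\in\mathcal G$.

If $\|w-a_k\|<\ell_k$, then $\chi_{a_k,r_k}(w)=1$ and $\sigma_k\|w-a_k\|<\psi_k(w)\le s_k$. By (6), $-g(w)\notin\Phi(w)$. Consequently
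$$\operatorname{dist}(a_k,(\Phi+g)^{-1}(0))\ge\ell_k,\qquad\operatorname{dist}(0,(\Phi+g)(a_k))\le\psi_k(a_k).$$
If $\rho>0$, this gives $\operatorname{sr}_1(\Phi+g)\le\rho$. If $\rho=0$, then $\psi_k(a_k)/\ell_k^q=\sigma_k\ell_k^{k-q}\to0$ for every $q$. □

We now keep only the data used by $\tau_2$, namely $F,A,B$. Let $K:=F(0)+B(Y)$ be the range of $\Psi$. For necessity at order $1$ we use the following assumption.

**(H)** There are $\kappa,r>0$ such that, for every $p\in K$ with $\|p\|\le r$, the segment $[0,p]$ lies in $K$ and
$$\operatorname{dist}(y,\Psi^{-1}(p))\le\kappa\operatorname{dist}(p,\Psi(y))\qquad\text{whenever }\|y\|\le r.$$

It clearly holds if $\Psi$ is metrically regular around $(0,0)$, or if $F(0)$ is convex and $B=0$. In finite dimensions it holds for every $B$ if $F(0)$ is a convex polyhedron, by Hoffman's lemma [15]. It also holds there if $F(0)$ is convex and its relative interior meets $B(Y)$, by the Robinson–Ursescu theorem [14] applied in the span of $K$. It places no restriction on $F(x)$ for $x\ne0$.

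**Theorem 3.2** *Fix $F,A,B$ and $q\ge1$. Let $\mathcal F_q$ be the set of functions $f$ such that $f(x,y)-Ax-By$ is flat and the slice $F(0)+f(0,\cdot)$ is subregular of order $q$. Consider the statements:*

*(i) $(C_q)$ holds.*

*(ii) For every $f\in\mathcal F_q$, $\Phi$ is subregular of order $q$.*

*(iii) For every $f\in\mathcal F_q$, $\Phi$ is subregular of some order.*

*Then (i) ⇒ (ii) ⇒ (iii). The three statements are equivalent if $q>1$, and also if $q=1$ and (H) holds. In smooth spaces, the same is true when $\mathcal F_q$ is restricted to $C^1$ functions.*

*Proof* (i) ⇒ (ii). Let $f\in\mathcal F_q$. We show that $(x_k,c_k)$ is $q$-admissible for every horn sequence.

Since $z_k=o(h(w_k))=o(\|w_k\|)$, relation (4) holds. By Lemma 3.1(a), $R(y_k)=O(t_k)$. So the slice has solutions $y_k'$ with $v_k:=y_k-y_k'=O(t_k^{1/q})$. Put $e_k:=-f(0,y_k')\in F(0)$. Strict differentiability gives
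$$z_k=c_k+f(x_k,y_k)=c_k-e_k+Ax_k+Bv_k+o(\|x_k\|+\|v_k\|).$$
As $z_k=o(t_k)$, this is (5).

A finite $\rho$ is attained along a horn sequence, so $(C_q)$ gives $\rho>0$. Theorem 3.1(a) yields (ii). The implication (ii) ⇒ (iii) is obvious.

(iii) ⇒ (i). Suppose that $\nu(x_k,c_k)\to0$ along a $q$-admissible sequence. We pass to subsequences freely. Put
$$p_k:=c_k+Ax_k+By_k,\qquad y_k':=y_k-v_k,\qquad p_k':=e_k+By_k'\in\Psi(y_k').$$
By (5), $p_k-p_k'=o(t_k+\|v_k\|)$. It suffices to find a flat $\gamma:Y\to Z$ such that
$$\Psi-\gamma\ \text{ is subregular of order }q,\qquad\gamma(y_k)=p_k+o(t_k).\tag{8}$$
Indeed, $f(x,y):=Ax+By-\gamma(y)$ then belongs to $\mathcal F_q$, and $c_k+f(x_k,y_k)=o(t_k)$. By Lemma 3.1(a), this $f$ has $\rho=0$. With $g$ from Theorem 3.1(c), Lemma 3.1(b) shows that $f+g\in\mathcal F_q$, and $f+g$ violates (iii).

If $\|y_k\|=O(t_k)$ along a subsequence, then by (4) every flat $\gamma$ satisfies the second part of (8). We take $\gamma=0$ if $q=1$, using (H) with $p=0$, and we use Lemma 2.2 if $q>1$.

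We may therefore assume $t_k=o(\|y_k\|)$ and $0<\|y_{k+1}\|\le\|y_k\|/2$. Then $p_k=o(\|y_k\|)$. Write $\chi_k:=\chi_{y_k,\|y_k\|/4}$.

*Case 1: $q=1$ and (H) holds.* Here $p_k'=p_k+o(t_k)$. By (G), $\gamma:=\sum_k\chi_kp_k'$ is flat, and $\gamma(y_k)=p_k'$. After discarding finitely many terms, its values lie in $K$ and have norm at most $r$.

Let $R_0(y):=\operatorname{dist}(\gamma(y),\Psi(y))$, and work in a ball where $\gamma$ has Lipschitz constant at most $1/(4\kappa)$. Starting from $y^0$ near $0$, use (H) to choose
$$y^{j+1}\in\Psi^{-1}(\gamma(y^j)),\qquad\|y^{j+1}-y^j\|\le2\kappa R_0(y^j).$$
Then $R_0(y^{j+1})\le\|\gamma(y^{j+1})-\gamma(y^j)\|\le R_0(y^j)/2$. The iterates stay in the ball and converge to a solution within $4\kappa R_0(y^0)$ of $y^0$. This proves (8).

*Case 2: $q>1$.* We first construct a flat $\gamma_1$ such that $T_1:=\Psi-\gamma_1$ satisfies
$$\gamma_1(y_k)=p_k+o(t_k),\qquad\operatorname{dist}(y_k,T_1^{-1}(0))=O(t_k^{1/q}).\tag{9}$$
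If $\|y_k\|=O(t_k^{1/q})$ along a subsequence, take $\gamma_1=\sum_k\chi_kp_k$, since $0$ is a solution. Otherwise $d_k:=\max\{t_k,\|v_k\|\}=o(\|y_k\|)$, and we take
$$\gamma_1:=\sum_k\big(\chi_kp_k+\chi_{y_k',d_k}(p_k'-p_k)\big).$$
This function is flat by (G), since $p_k'-p_k=o(d_k)$. It satisfies $\gamma_1(y_k')=p_k'$, so $y_k'$ is a solution. At $y_k$, the second term is zero if $\|v_k\|\ge t_k$ and is $o(t_k)$ otherwise. Thus (9) holds.

Next put $\delta_k:=(t_k\min\{\|y_k\|,t_k^{1/q}\})^{1/2}$, so that
$$t_k=o(\delta_k),\qquad\delta_k=o(\|y_k\|),\qquad\delta_k^q=o(t_k).$$
Let $m_k$ be the infimum of $\operatorname{dist}(0,T_1(\cdot))$ on $V_k:=B(y_k,\delta_k)$. Along a subsequence, either $m_k=o(t_k)$ or $m_k\ge\mu t_k$ for some $\mu>0$.

Suppose $m_k=o(t_k)$. Choose $\tilde y_k\in V_k$ and $\zeta_k\in T_1(\tilde y_k)$ with $\zeta_k=o(t_k)$. The function $\gamma_2:=\gamma_1+\sum_k\chi_{\tilde y_k,\delta_k}\zeta_k$ is flat, and $0\in\Psi(\tilde y_k)-\gamma_2(\tilde y_k)$. Lemma 2.2, applied to $\Psi-\gamma_2$ with $\varepsilon=1$, gives a flat $\tilde\gamma$ with $\|\tilde\gamma(y_k)\|\le\delta_k^q=o(t_k)$. Then $\gamma:=\gamma_2-\tilde\gamma$ satisfies (8).

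Suppose finally that $m_k\ge\mu t_k$. By (9), there is $M>0$ with $\operatorname{dist}(\cdot,T_1^{-1}(0))^q\le Mt_k$ on $V_k$. Apply Lemma 2.2 to $T_1$ with $\varepsilon=\mu/(4M)$. We obtain a flat $\tilde\gamma$ such that $T_2:=T_1+\tilde\gamma$ is subregular of order $q$ and, on $V_k$,
$$\|\tilde\gamma\|\le\mu t_k/4,\qquad\operatorname{dist}(0,T_2(\cdot))\ge3\mu t_k/4.$$
The function $\hat\gamma:=\sum_k\chi_{y_k,\delta_k}\tilde\gamma(y_k)$ is flat because $t_k=o(\delta_k)$. It satisfies $\|\hat\gamma\|\le\frac13\operatorname{dist}(0,T_2(\cdot))$ everywhere. So $T_2-\hat\gamma$ keeps the solutions of $T_2$ and at least two thirds of its residual, and it is subregular of order $q$. The function $\gamma:=\gamma_1-\tilde\gamma+\hat\gamma$ has $\gamma(y_k)=\gamma_1(y_k)$ and satisfies (8). □

*Remark 3.1* Assumption (H) cannot simply be deleted. Let $X=\mathbb R$, $A=0$, and let $F$ be constant, equal to the Lorentz cone of $\mathbb R^3$. Let $B$ map $\mathbb R^2$ onto a plane tangent to the cone along a ray. Then $\Psi$ is not subregular of order $1$. If some $f$ belonged to $\mathcal F_1$, dividing its error bound at $sy$ by $s$ and letting $s\downarrow0$ would give a linear error bound for $\Psi$. So $\mathcal F_1$ is empty and (ii) holds vacuously. Yet $(C_1)$ fails along $x_k=1/k$, $c_k=0$, because the range of $\Phi_L$ is a half-space with the origin on its boundary.

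The next corollary restates the result in the terms of [1].

**Corollary 3.1** *(a) In Euclidean spaces, $(C_q)$ is equivalent to*
$$0\in D_q^*F(0|0)(z^*)\times\{0\}+Df(0)^*(z^*)\ \Longrightarrow\ z^*=0.$$

*(b) If $q>1$ and $B$ is not injective, statement (ii) of Theorem 3.2 holds if and only if $\tau_2>0$.*

*Proof* Part (a) follows from (3) and compactness of the unit sphere, since subsequences of admissible sequences are admissible.

For (b), let $\eta\in\ker B$ be a unit vector, and let $(x_k,c_k)\to0$ in $Gr(F)$ with $x_k\ne0$. Take $y_k=\|(x_k,c_k)\|^{1/2}\eta$, $v_k=t_k^{1/q}\eta$, and $e_k\in F(0)$ within $t_k$ of $c_k$. Then (4) and (5) hold. So every such sequence is $q$-admissible, and $(C_q)$ means $\tau_2>0$. □

## 4 Application to a Cournot Duopoly with Shared Constraints

In this section the spaces are Euclidean. A mapping is *polyhedral* if its graph is a finite union of convex polyhedra. For such data and an affine slice, the condition $\rho>0$ becomes a finite test.

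**Lemma 4.1** *Let $F$ be polyhedral and $f(0,y)=By$. Suppose that $\Phi_L$ is metrically regular around $(w,0)$ for every $w=(x,y)\in\Phi_L^{-1}(0)$ near the origin with $x\ne0$. Then $\Phi$ is metrically subregular.*

*Proof* By Robinson's theorem [16], $F$ is calm and the slice is subregular of order $1$. Moreover, $f(x,y)-Ax-By$ belongs to $\mathcal G$. By Lemma 3.1(b) and Theorem 3.1(a), it suffices to prove $\rho>0$ for $\Phi_L$.

Near the origin, $Gr(\Phi_L)$ agrees with a finite union of polyhedral cones. The hyperplanes defining them divide this union into finitely many relatively open convex cones. Around two points of the same cone $Q$, the graph is the same up to translation. So $\operatorname{rg}\Phi_L$ is constant on $Q$ near the origin. By lower semicontinuity, it does not exceed this constant on $\overline Q$.

If $\rho=0$, some horn sequence lies in a cone $Q$ on which the constant is $0$. By Hoffman's lemma and Lemma 3.1(a), its distance to $\overline Q\cap\{z=0\}$ is $O(\|z_k\|)=o(\|x_k\|)$. This gives solutions with $x\ne0$, tending to the origin, at which $\Phi_L$ is not metrically regular. That contradicts the hypothesis. □

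Gfrerer's condition would also require regularity at the nonzero solutions with $x=0$. Noncriticality would require that there be no solutions with $x\ne0$.

Consider two firms. Firm $i$ minimizes $C_i(x_i)-x_iP(x_1+x_2)$ in $x_i\in\mathbb R$, subject to shared constraints $G_j(x)\le0$, $j=1,\dots,J$. All functions are $C^2$ near the point $\bar x$ under study. Put
$$L_i(x,\lambda):=\partial_i\big(C_i(x_i)-x_iP(x_1+x_2)\big)+\sum_j\lambda_j^i\,\partial_iG_j(x),$$
$$D:=(\mathbb R_-\times\{0\}^2)\cup(\{0\}\times\mathbb R_+^2).$$
The KKT system of the game is $0\in\Phi(x,\lambda)$, where
$$\Phi(x,\lambda):=\Big(L_1(x,\lambda),L_2(x,\lambda),\big(G_j(x),\lambda_j^1,\lambda_j^2\big)_{j\le J}\Big)-\{0\}^2\times D^J.$$
Other error bounds for such games can be found in [17].

**Theorem 4.1** *Let $0\in\Phi(\bar x,\bar\lambda)$ and $H_i:=\nabla_xL_i(\bar x,\bar\lambda)$. Suppose that $H_1$, $H_2$ and the gradients at $\bar x$ of the active constraints are pairwise linearly independent. Then $\Phi$ is metrically subregular at $(\bar x,\bar\lambda,0)$.*

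*Proof* The set-valued part of $\Phi$ is polyhedral and the slice is affine, so we check the hypothesis of Lemma 4.1. With derivatives taken at $\bar x$, the linearized system is
$$\langle H_i,d\rangle+\sum_j(\lambda_j^i-\bar\lambda_j^i)\partial_iG_j=0\quad(i=1,2),\qquad\big(G_j(\bar x)+\langle\nabla G_j,d\rangle,\lambda_j^1,\lambda_j^2\big)\in D\quad(j\le J).$$
Let $(d,\lambda)$ be a solution near $(0,\bar\lambda)$ with $d\ne0$. At most one of the pairwise independent vectors is orthogonal to $d$.

If the $l$-th linearized constraint is strict, then $\lambda_l=0$, and $\bar\lambda_l=0$ by proximity. If all were strict, both $H_i$ would be orthogonal to $d$. So exactly one constraint, say the $j$-th, holds with equality, and $\langle H_i,d\rangle\ne0$ for $i=1,2$. Hence $\partial_iG_j\ne0$ and $\lambda_j^i\ne\bar\lambda_j^i$. The latter gives $\lambda_j^i>0$, whether $\bar\lambda_j^i$ is zero or positive.

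Near this solution, $D$ coincides with $\{0\}\times\mathbb R^2$ in block $j$ and with $\mathbb R\times\{0\}^2$ in the other blocks. Metric regularity thus amounts to surjectivity of the linear map formed by $\langle\nabla G_j,d\rangle$, the multipliers $\lambda_l$ with $l\ne j$, and the two stationarity equations. These can be prescribed in turn by choosing $d$, the $\lambda_l$, and $(\lambda_j^1,\lambda_j^2)$. □

Strict complementarity is not required, and any number of constraints may be active. With three or more active constraints, their gradients are dependent, and (3) gives $\tau_2=0$. If the multiplier is moreover not unique, Gfrerer's condition fails along the set of multipliers.

## 5 Conclusions

We have determined the weakest condition on $F$ and the derivative of $f$ under which subregularity of order $q$ passes from the slice to $F+f$. The answer is complete in Banach spaces for $q>1$. For $q=1$ the condition is always sufficient, and we have proved it necessary under (H). When the slice is prescribed up to the perturbations in $\mathcal G$, the constant $\rho$ gives a criterion for every order and determines the worst modulus. We leave open the weakest condition on $F,A,B$ at order $1$ when (H) fails.
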